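# Recovering a Deep Hierarchical Stochastic Blockmodel at Constant Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many large networks are thought to repeat one pattern of subdivision over many scales, even though each vertex has few neighbors. We study a hierarchical stochastic blockmodel with bounded branching, depth of order $\log n$ and constant average degree, so that each level contributes only $\Theta(1/\log n)$ edges per vertex. We give a polynomial-time algorithm that reconstructs the hierarchy down to the scale at which the average degree within a community drops to one. Beyond that scale, no estimator recovers a positive fraction of the labels. The computational barrier predicted at the Kesten–Stigum bound for flat blockmodels is therefore absent from deep hierarchies. The algorithm is also optimal vertex by vertex. Up to an arbitrarily small fraction of the levels, it finds the address of nearly every vertex down to the deepest community whose 2-core contains that vertex. No estimator with a vanishing error rate can go deeper.

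## 1 Introduction

Social and neural networks are often described as communities within communities. Lyzinski, Tang, Athreya, Park and Priebe [1] formalized this picture as a hierarchical stochastic blockmodel (HSBM). They proved that a top-down recursion recovers the hierarchy when its depth is fixed and the average degree is at least of order $\sqrt n\log^2n$. They asked what survives in sparser graphs, how errors propagate through the recursion, and what distinguishes the misclustered vertices. Their Friendster example shows why these questions matter: it has about a million communities and an average degree below 70.

We answer these questions for a hierarchy that splits into $R$ parts at each of $\Theta(\log n)$ levels and spreads a constant degree across the levels. A special case is a constant-degree version of Kleinberg's hierarchical small world [2].

There are two obstacles. The first is computational. Consider a flat blockmodel with many communities, average degree $d$, and degree $D$ within communities. Recovery is statistically possible once $D$ exceeds an absolute constant. Efficient recovery, however, is believed to require the Kesten–Stigum condition $D^2>d$ [3]. Chin, Mossel, Sohn and Wein [4] proved both the statistical statement and, for up to $n^{1/2-\Omega(1)}$ communities, the failure of low-degree polynomials when $D^2<d$.

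The second obstacle is specific to deep hierarchies. A single level contributes only $\Theta(n/\log n)$ edges. An intermediate estimate with $o(n)$ errors can therefore conceal a level entirely, and there are $\Theta(\log n)$ levels to get right.

We prove that the communities at a given scale can be recovered in polynomial time whenever $D>1$, however large $d$ is, and cannot be recovered at all when $D\le1$. We also determine which vertices can be placed reliably. The criterion is membership in the 2-core of the community, rather than degree. Table 1 compares these results with earlier guarantees. Peel and Schaub [7] studied the detectability of hierarchies through spectral thresholds and simulation. Abraham, Chechik, Kempe and Slivkins [8] reconstructed small-world metrics at polylogarithmic degree.

| Average degree | Structure | Guarantee | Reference |
|---|---|---|---|
| $\Omega(\sqrt n\log^2 n)$ | fixed depth | exact recovery | [1] |
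| polylogarithmic | growing binary tree | exact recovery | [5] |
| $\omega(1)$ | fixed tree | recovery of the tree | [6] |
| $O(1)$ | many flat communities | weak recovery if $D^2>d$ | [4] |
| $O(1)$ | depth $\Theta(\log n)$ | recovery of the tree on the cores if $D>1$; sharp | this paper |

*Table 1. Some polynomial-time guarantees.*

The algorithm first descends through the scales by semidefinite programs, each of which needs the Kesten–Stigum condition only relative to the preceding scale. It then reduces the error from a small constant to an inverse power of $n$, and climbs back up one level at a time.

The phenomenon resembles threshold saturation in spatially coupled codes [9]. Semidefinite programs built from short paths appear in [10], [11]; see also [12]. We analyze ours by the change of measure used in PAC-Bayesian bounds [13]. We also use sprinkling as in [14], hyperplane rounding [15], recursive sparse cuts [16], [17], and average linkage as in [6].

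Section 2 defines the model and collects tools. Section 3 treats the descent. Section 4 gives the full algorithm and the main results, Theorems 6 and 7. Section 5 contains examples and Section 6 concludes. The longer proofs are in the appendix.

## 2 Background

**Notation.** Graphs have vertex set $V=[n]$ and are identified with their edge sets. We write $V(F)$ for the set of non-isolated vertices of $F$. For $uv\in F$, let $S_j^F(u\setminus v)$ be the set of vertices at distance $j$ from $u$ in $F-uv$. The notation $\tilde O$ hides powers of $\log n$, and "a.a.s." means with probability tending to one. All bounds are for sufficiently large $n$.

**Definition 1 (Deep HSBM).** Fix an integer $R\ge2$, numbers $\chi\in(0,1)$ and $a\ge0$, and a continuous function $\rho:[0,\chi]\to(0,\infty)$. Put $k(x)=\lfloor x\log_Rn\rfloor$, $h=k(\chi)$, $n_j=nR^{-j}$, and
$$d_j=\frac{\rho(j/\log_Rn)}{\log_Rn}\quad(0\le j<h),\qquad d_h=a,\qquad p_j=\sum_{i\le j}\frac{d_i}{n_i}.$$
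Each vertex receives an independent uniform *address* $\tau(v)\in[R]^h$. Let $u\wedge v$ be the length of the longest common prefix of $\tau(u)$ and $\tau(v)$. Given $\tau$, the graph $G$ contains each pair $uv$ independently with probability $p_{u\wedge v}$.

A *block at depth $j$* consists of the vertices with a given prefix of length $j$. Blocks at depth $k(x)$ are said to be at *scale* $x$, and have size of order $n^{1-x}$. Blocks at depth $h$ are *leaves*. Define
$$D(x)=a+\int_x^\chi\rho(t)\,dt,\qquad d=D(0).$$
The model parameters are assumed known. Note that
$$p_j\asymp p_j-p_{j-1}\asymp\frac1{n_j\log n}\quad(1\le j<h),\qquad p_h=O(n^{\chi-1}).\tag{1}$$

Call $\tau$ *typical* if, for every $j$, each block at depth $j$ has size within $n_j^{2/3}$ of $n_j$. This holds with probability $1-n^{-\omega(1)}$. Except in the proof of Theorem 7, we condition on a typical $\tau$. Every vertex then has expected degree $D(x)+o(1)$ inside its block at scale $x$.

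**Definition 2 (Core depth).** Let $G_x$ consist of the edges of $G$ inside blocks at scale $x$. Let $K_x$ be its 2-core, the largest subgraph of minimum degree at least two. The *core depth* $\kappa(v)$ is the largest $j$ such that $v$ belongs to the 2-core of the subgraph induced by its block at depth $j$. It is zero if there is no such $j$.

**Definition 3 (Address estimator).** An address estimator assigns to each vertex a word $\hat\tau(v)$ over $[R]$ of length at most $h$, possibly empty. Its error is
$$\operatorname{err}(\hat\tau)=\min_\phi\#\{v:\phi(\hat\tau(v))\text{ is not a prefix of }\tau(v)\},$$
where $\phi$ ranges over the automorphisms of the rooted $R$-ary tree.

Thus one relabeling must serve for all levels, and a single wrong letter makes a word wrong.

We use three standard consequences of bounded expected degrees and $p_h\to0$.

**(F1)** With probability $1-n^{-\omega(1)}$, all degrees are at most $\log n$.

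**(F2)** Balls of fixed radius have sizes with bounded moments, and only $o(n)$ of them contain a cycle, in expectation. The graph $G_x$ converges locally to the Galton–Watson tree with Poisson$(D(x))$ offspring.

**(F3)** For any random set $Z$ of vertices, the expected number of edges within distance $r$ of $Z$ is at most $C_r\sqrt{n\,\mathbb E|Z|}$. This follows from (F2) and Cauchy–Schwarz. The same bound holds for sets weighted by numbers in $[0,1]$.

Let $\zeta$ be the largest root of $\zeta=1-e^{-D\zeta}$, and put
$$f(D)=1-e^{-D\zeta}(1+D\zeta).$$
The function $f$ is continuous, and is positive exactly when $D>1$. Call $uv\in G_x$ *$L$-shallow* if $S_L^{G_x}(u\setminus v)$ or $S_L^{G_x}(v\setminus u)$ is empty.

**Lemma 1.** *Fix $x\in[0,\chi]$ and $\eta>0$.*

*(a) For all large $L$, the expected number of edges of $G_x\setminus K_x$ that are not $L$-shallow is at most $\eta n$.*

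*(b) The pair $(G_x,K_x)$ converges locally to the Poisson tree together with the union of its bi-infinite paths. In particular, $\mathbb E|V(K_x)|=(f(D(x))+o(1))n$.*

*(c) If $\lambda=D(x)>1$, there is $c>0$ such that the following holds for every fixed $r$. In expectation, all but $\eta n$ edges $uv\in K_x$ satisfy $|S_r^{K_x}(u\setminus v)|\ge c\lambda^r$ in both orientations.*

**Lemma 2 (Splitting).** *Given $\gamma>0$ and a graph on $t\le n$ vertices, one can partition its vertices into pieces in polynomial time, cutting $\tilde O(\gamma t)$ edges, so that the following holds. For any coloring of the vertices, if a piece spans $b$ bichromatic edges, then all but $2b/\gamma$ of its vertices have the same color.*

*Proof.* Leighton and Rao [16] approximate the edge expansion $\min_{|A|\le t/2}|\partial A|/|A|$ within a factor $C\log n$ in polynomial time, and produce a corresponding cut. Split recursively as long as the cut found has ratio below $C\gamma\log n$. Each vertex is on the smaller side at most $\log_2n$ times, which bounds the number of cut edges. Each final piece has expansion at least $\gamma$. Apply this to every color class in the piece except the largest. ∎

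## 3 Detecting the cores of a deep HSBM

Fix scales $y<x$, and write $\lambda=D(x)$ and $\Lambda=D(y)$. Suppose that
$$\lambda^2>\Lambda.\tag{2}$$
This implies $\lambda>1$. We show how to turn an approximation of $K_y$ into an approximation of $K_x$.

Let $\mathcal X_x$ be the set of positive semidefinite $n\times n$ matrices with nonnegative entries, diagonal entries at most one, and row sums at most $2n_{k(x)}$. It contains $X^*=\sum_B\mathbf 1_B\mathbf 1_B^\top$, where $B$ ranges over the blocks at scale $x$.

> **Algorithm 1: One step of the descent**
>
> **Input:** A graph $\widehat H$ and constants $L\le r$, $M$ and $N$.
>
> *Step 1.* Call an edge of $\widehat H$ *tame* if the vertices within distance $2r$ of it induce in $\widehat H$ a tree on at most $N$ vertices. For each orientation $uv$ of a tame edge, let $\psi^j_{uv}$ be $\lambda^{-r}$ times the indicator vector of $S_j^{\widehat H}(u\setminus v)$.
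>
> *Step 2.* For tame $e=uv$, define a score and a penalty by
> $$\sigma_e(X)=\min\{1,M\langle\psi^r_{uv},X\psi^r_{vu}\rangle\},$$
> $$q_e(X)=\sum_{|j-r|\le L}\big(\langle\psi^j_{uv},X\psi^j_{uv}\rangle+\langle\psi^j_{vu},X\psi^j_{vu}\rangle\big).$$
> Set $\sigma_e=q_e=0$ for all other pairs.
>
> *Step 3.* Find $\widehat X\in\mathcal X_x$ maximizing $\Phi(X)=\sum_e(\sigma_e(X)-q_e(X)/M)$ to within an additive error of one.
>
> **Output:** $\widehat K=\{e:\sigma_e(\widehat X)\ge1/2\}$.

Step 3 is a semidefinite program of polynomial size. The matrix $X^*$ gives full score to most edges of $K_x$. The key point is that no feasible matrix with a moderate penalty can give a substantial score to many *cross edges*, meaning edges of $G_y\setminus G_x$.

**Lemma 3.** *Assume (2) and fix $L$. Let $i+j=2r$ and $|i-r|\le L$. For a cross edge $uv$ with $u<v$, let $\alpha$ and $\beta$ be $\lambda^{-r}$ times the indicators of $S_i^{G_y}(u\setminus v)$ and $S_j^{G_y}(v\setminus u)$. Put*
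$$\Gamma_{ij}(X)=\sum_{uv}\langle\alpha,X\beta\rangle\,e^{-(\langle\alpha,X\alpha\rangle+\langle\beta,X\beta\rangle)/2},$$
*where the sum is over cross edges whose $2r$-neighborhood in $G$ induces a tree. Then*
$$\lim_{r\to\infty}\limsup_{n\to\infty}\frac1n\,\mathbb E\sup_{X\in\mathcal X_x}\Gamma_{ij}(X)=0.$$

**Proposition 4.** *Assume (2). For every $\eta>0$ there are $\eta'>0$ and constants $L,M,r,N$ with the following property. If $\widehat H$ is any random graph with $\mathbb E|\widehat H\triangle K_y|\le\eta'n$, then $\mathbb E|\widehat K\triangle K_x|\le\eta n$.*

The errors in $\widehat H$ may depend on $G$ and $\tau$ in any way, so the step can be iterated.

**Theorem 5.** *If $D(x)>1$, then for every $\eta>0$ a polynomial-time algorithm computes from $G$ a graph $\widehat K$ with $\mathbb E|\widehat K\triangle K_x|\le\eta n$.*

*Proof.* The function $D$ is continuous and at least $D(x)>1$ on $[0,x]$. Hence there are $0=x_0<\dots<x_T=x$ with $D(x_t)^2>D(x_{t-1})$ for every $t\ge1$. Compute $K_0$ exactly and apply Algorithm 1 successively, choosing the accuracies in Proposition 4 backwards from $t=T$. ∎

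## 4 Recovering the multilevel hierarchy

Theorem 5 does not yet identify any block, since it cannot distinguish depths that differ by $o(\log n)$. To resolve individual levels, we hold out a few edges.

Fix a small $\theta>0$. Assign each edge of $G$ independently to one of four *layers* $G^{(1)},\dots,G^{(4)}$, with probabilities $1-3\theta,\theta,\theta,\theta$. The first layer is a deep HSBM with degree function $(1-3\theta)D$, and we denote its cores by $K_x^{(1)}$. Given the earlier layers, unused pairs enter each later layer independently, with probability $(1+o(1))\theta p_{u\wedge v}$.

Two vertex sets $C,C'$ are *$j$-linked* in one of the later layers if at least $\theta|C||C'|(p_j+p_{j-1})/2$ pairs in $C\times C'$ are edges of that layer.

> **Algorithm 2: Recovering addresses**
>
> **Input:** $G$, constants $\theta,\varepsilon,\ell$, and a finite set $\mathcal Y$ of scales. If some degree exceeds $\log n$, output empty words.
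>
> For each $y\in\mathcal Y$, put $x=y+30\varepsilon$ and perform Steps 1–4.
>
> *Step 1 (candidates).* Estimate $K_x^{(1)}$ by $\widehat K$, using Theorem 5. Minimize $\sum_{uv\in\widehat K}(1-X_{uv})$, to within one, over $X\in\mathcal X_x$ with unit diagonal. For $z\in V$, put $A_z=\{v:X_{zv}\ge1/2\}$.
>
> *Step 2 (purification).* Let $Q_z$ be the set of vertices with a $G^{(2)}$-neighbor in $A_z$. Let $F_z$ be the union of all paths in $G^{(1)}$ of length at most $\ell$ that join two vertices of $Q_z$. Split each $F_z$ by Lemma 2 with $\gamma=n^{-2\varepsilon}$.
>
> *Step 3 (landmarks).* Put $m=\lceil n^{1-x-3\varepsilon}\rceil$. As long as some piece contains $m$ vertices not yet used for this $y$, declare $m$ such vertices a *landmark*.
>
> *Step 4 (groups).* Join two landmarks if they are $k(y)$-linked in $G^{(3)}$. Split this graph by Lemma 2 with $\gamma=n^{31\varepsilon}$. The union of the landmarks in a piece is a *group at depth $k(y)$* if it has at least $n^{-\varepsilon}n_{k(y)}$ vertices.
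>
> *Step 5 (ascent).* For $j=h-1,\dots,1$, collect the groups at depth $j$ and the clusters at depth $j+1$. Discard those with fewer than $n^{-\varepsilon}n_j$ vertices. Join the remaining sets when they are $j$-linked in $G^{(4)}$. The unions of the connected components are the *clusters at depth $j$*.
>
> **Output:** With a root added, the surviving clusters form a tree. Name the children of each node by distinct letters of $[R]$, or output empty words if this is impossible. Each surviving group takes the word of the first cluster it entered. Each vertex takes the word of the deepest surviving group containing it, or the empty word if there is none.

**Theorem 6.** *For every deep HSBM and every $\eta>0$, the constants in Algorithm 2 can be chosen so that it runs in polynomial time and satisfies the following.*

*(i) For some $c>0$, a.a.s. $\operatorname{err}(\hat\tau)\le n^{1-c}$.*

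*(ii) $\mathbb E\,\#\{v:|\hat\tau(v)|<\kappa(v)-\eta\log_Rn\}\le\eta n$.*

The converse places no restriction on computation.

**Theorem 7.** *Let $0<x\le\chi$.*

*(i) Every address estimator with $\mathbb E\operatorname{err}(\hat\tau)=o(n)$ satisfies*
$$\mathbb E\,\#\{v\notin V(K_x):|\hat\tau(v)|\ge k(x)\}=o(n).$$
*Consequently, $\mathbb E\,\#\{v:|\hat\tau(v)|>\kappa(v)+\eta\log_Rn\}=o(n)$ for every $\eta>0$.*

*(ii) If $D(x)\le1$, every estimator of the blocks at scale $x$ labels $o(n)$ vertices correctly in expectation, even after the best permutation of the labels.*

**Corollary 8.** *Let $0<x<\chi$. If $D(x)>1$, then for every $\eta>0$ a polynomial-time algorithm assigns an expected fraction at least $f(D(x))-\eta$ of the vertices to their blocks at scale $x$, with $o(n)$ errors. The fraction $f(D(x))$ cannot be improved. If $D(x)\le1$, no positive fraction can be labeled correctly.*

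*Proof.* Apply Theorem 6 to the vertices of $K_{x'}$ for $x'$ slightly larger than $x$. Then use Lemma 1(b), the continuity of $f$, and Theorem 7. ∎

We prove Theorem 6 from three supporting results. The first says that a matrix which is nearly one on core edges is nearly one across the cores of slightly smaller blocks.

**Lemma 9.** *Let $x<x'\le\chi$ with $D(x)>1$. For every $\eta>0$ there is $\delta>0$ with the following property. Let $X$ be any random positive semidefinite matrix with unit diagonal such that $\mathbb E\sum_{uv\in K_x}(1-X_{uv})\le\delta n$. Put $A_z=\{v:X_{zv}\ge1/2\}$. Then*
$$\mathbb E\sum_{B\text{ at scale }x'}\ \min_z\big|(B\cap V(K_x))\setminus A_z\big|\le\eta n.$$

In particular, $X$ may be the indicator matrix of a partition that cuts few edges of $K_x$.

If a block contains most of a set, we call it the *home* of the set at that depth. The remaining vertices of the set are *strays*.

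**Lemma 10.** *Let $1\le j<h$. Let $C,C'$ be determined by $\tau$ and the earlier layers, with $|C||C'|p_j\ge n^\varepsilon$. Suppose each has a home at depth $j$ and an $o(1)$ fraction of strays. With probability $1-n^{-\omega(1)}$, the following holds in the next layer. If the homes agree, the sets are $j$-linked. If the homes differ and the sets are $j$-linked, then $\Omega(|C||C'|p_j)$ of the counted pairs involve a stray.*

*Proof.* By (1), both sets have at least $n^\varepsilon$ vertices. By (F1), diagonal and previously used pairs form an $o(1)$ fraction of $C\times C'$. Consider the count over pairs without a stray. Its mean is at least $(1-o(1))\theta|C||C'|p_j$ if the homes agree, and at most $(1+o(1))\theta|C||C'|p_{j-1}$ otherwise. It is a sum of independent variables with values in $[0,2]$. Apply Chernoff's bound and (1). ∎

**Proposition 11.** *Suppose that $0<\varepsilon\le(1-\chi)/40$, $0<y\le\chi-32\varepsilon$, and $(1-3\theta)D(y+31\varepsilon)>1$. For every $\eta>0$, the accuracy in Step 1 and the length $\ell$ can be chosen so that the disjoint groups produced for $y$ satisfy the following.*

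*(i) A.a.s., every group has a home at depth $k(y)$ and an $\tilde O(n^{-3\varepsilon})$ fraction of strays.*

*(ii) In expectation, the groups cover all but $\eta n$ vertices of $K^{(1)}_{y+31\varepsilon}$.*

Part (i) holds for all groups simultaneously. This is what prevents errors from accumulating during the ascent.

*Proof of Theorem 6.* Consider the positive multiples $y$ of $\eta/3$ that are at most $\chi-\eta/3$. We have $K^{(1)}_{y+31\varepsilon}\subseteq K_y$. By Lemma 1(b) and continuity, we can choose $\theta$ and $\varepsilon\le\min\{\eta/96,(1-\chi)/40\}$ so that
$$\sum_y\mathbb E\big|V(K_y)\setminus V(K^{(1)}_{y+31\varepsilon})\big|\le\eta n/3.$$
Let $\mathcal Y$ consist of those $y$ with $(1-3\theta)D(y+31\varepsilon)>1$. For the other $y$, the core $K^{(1)}_{y+31\varepsilon}$ has $o(n)$ vertices in expectation. Apply Proposition 11 to each $y\in\mathcal Y$, with total uncovered expectation at most $\eta n/3$.

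Consider the ideal version of Step 5, in which sets are joined exactly when their homes at depth $j$ agree. Its sets are determined by $\tau$ and the first three layers. Each set tested at depth $j$ is a union of groups whose homes lie in one block of that depth. Groups for the same $y$ are disjoint, and $\mathcal Y$ is bounded. These groups therefore have total size $O(n_j)$, and the set has $\tilde O(n^{-3\varepsilon}n_j)$ strays.

By (F1), the strays meet $\tilde O(n^{-3\varepsilon}n_j)$ edges. On the other hand, every tested pair has
$$|C||C'|p_j=\Omega(n^{-2\varepsilon}n_j/\log n).$$
By Lemma 10 and a union bound, a.a.s. every test in the ideal run gives the right answer. The actual run then coincides with the ideal run.

Clusters at each depth thus have distinct homes, and the map from clusters to homes respects the parent relation. It extends to an automorphism of the $R$-ary tree. Only strays of groups can receive a wrong word, so $\operatorname{err}(\hat\tau)=\tilde O(n^{1-3\varepsilon})$. This proves (i).

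At depth $j$, at most $R^{j+1}$ clusters are discarded, containing at most $Rn^{1-\varepsilon}$ vertices. Over all depths this loses $o(n)$ vertices. Finally, if $\kappa(v)>\eta\log_Rn$, some grid point $y$ satisfies $\kappa(v)-\eta\log_Rn\le k(y)\le\kappa(v)$. Then $v\in V(K_y)$, and $v$ receives a word of length at least $k(y)$ unless it is among the exceptions already counted. This proves (ii). ∎

## 5 Examples

### 5.1 A self-similar small world

Take $\rho\equiv d>1$ and $a=d(1-\chi)$, with $\chi>1-1/d$. Above the leaves, the probability of an edge is inversely proportional, up to constants, to the size of the smallest block containing its endpoints. This is the navigable exponent of [2].

Here $D(x)=d(1-x)$, so the resolution limit of the network is $n^{1/d}$. Communities of size $n^{1/d+\delta}$ can be recovered efficiently, and those of size $n^{1/d}$ cannot be recovered at all.

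For $d=100$, the condition $D(x)^2>d$ reaches only communities of size $n^{0.1}$. Algorithm 2 asymptotically places about 90% of the vertices in their communities of size $n^{0.04}$, and about 47% in their communities of size $n^{0.02}$.

### 5.2 A flat model and a deep one

Take $\chi=1/3$, $a=1.01$, and any $\rho$ with $d=1000$. For $x$ slightly below $\chi$, there are about $n^x$ communities with internal degree barely above one. Corollary 8 recovers a positive fraction of their labels in polynomial time. In the flat blockmodel with the same number of communities and the same internal and total degrees, polynomials of degree $n^{\Omega(1)}$ achieve only vanishing correlation [4, Theorem 1.4].

## 6 Conclusion

In a deep HSBM of constant degree, the statistical and computational thresholds coincide at every scale. The depth to which a vertex can be placed reliably is its core depth, to first order in $\log n$.

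The results are asymptotic, and the constants are not practical. We assumed known parameters and homogeneous leaves of polynomial size. Allowing several motifs, as in [1], and classifying them from their recovered cores is a natural next problem. It also remains to find the best accuracy of an estimator that may make a positive fraction of errors.

## Appendix

### Proof of Lemma 1

The edges of $G_x\setminus K_x$ form a forest. Root each tree at its core vertex if it has one, and arbitrarily otherwise. If $v$ is the parent of $u$, then $S_L^{G_x}(u\setminus v)$ consists of the descendants $L$ generations below $u$. These sets are disjoint for distinct edges, so at most $n/t$ of them have size at least $t$. For the generation sizes $Z_L$ of a Poisson Galton–Watson process, $\mathbb P(0<Z_L<t)\to0$ as $L\to\infty$. Choosing $t$ and then $L$, and using (F2), proves (a).

A core edge with an acyclic $L$-neighborhood is not $L$-shallow. Hence $K_x$ differs in arbitrarily few edges, relative to $n$, from the locally defined set of edges that are not $L$-shallow. On the limiting tree, that set decreases to the union of the bi-infinite paths as $L\to\infty$. Now (F2) and (F3) give the convergence in (b). The root lies on a bi-infinite path exactly when it has at least two infinite branches, and the number of infinite branches is Poisson$(D(x)\zeta)$.

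On either side of a core edge of the limiting tree, the core consists of the individuals with an infinite line of descent. They form a Galton–Watson process with mean $\lambda$ and finite variance that never dies out. Its generation sizes, divided by $\lambda^r$, converge almost surely to a positive limit [18, Chapter I]. Their infimum over $r$ is therefore almost surely positive, which proves (c). ∎

### Proof of Lemma 3

Mark each cross edge independently with probability $\mu=1/(4r)$. Let $F$ be $G_y$ with the marked edges removed. Given $F$, the possible cross pairs are marked edges independently, with probabilities $\pi_{uv}\le2\mu p_{u\wedge v}$. Set $\pi_{uv}=0$ for all other pairs.

Let $\alpha_u$ and $\beta_v$ be $\lambda^{-r}$ times the indicators of the spheres in $F$ of radius $i$ about $u$ and radius $j$ about $v$. For $\xi\in\mathbb R^n$, put
$$\varphi_{uv}(\xi)=\sin(r\langle\alpha_u,\xi\rangle)\sin(r\langle\beta_v,\xi\rangle),\qquad Z(\xi)=\sum_{u<v}\big(\mathbf 1\{uv\text{ is marked}\}-\pi_{uv}\big)\varphi_{uv}(\xi).$$
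For fixed $\xi$ and $0<t\le1$,
$$\mathbb E[e^{tZ(\xi)}\mid F]\le\exp\Big(t^2\sum_{u<v}\pi_{uv}\Big)\le e^{2t^2\mu dn}.$$

Let $\nu_X=N(0,I+X/r^2)$. For $X\in\mathcal X_x$, we have $\mathrm{KL}(\nu_X\|\nu_0)\le\operatorname{tr}X/(2r^2)\le n/(2r^2)$. The Gibbs variational inequality gives, simultaneously for all such $X$,
$$t\int Z\,d\nu_X\le\frac n{2r^2}+\log\int e^{tZ}\,d\nu_0.$$
Take $t=r^{-1/2}$ and apply Jensen's inequality to obtain
$$\mathbb E\sup_X\int Z\,d\nu_X\le(1+d)\,n\,r^{-3/2}.\tag{3}$$

Write $Y=X+r^2I$. The Gaussian characteristic function gives
$$\int\varphi_{uv}\,d\nu_X=e^{-(\langle\alpha_u,Y\alpha_u\rangle+\langle\beta_v,Y\beta_v\rangle)/2}\sinh\langle\alpha_u,Y\beta_v\rangle.\tag{4}$$
This is nonnegative because $Y$ has nonnegative entries. It is at most $\langle\alpha_u,Y\beta_v\rangle$, because $Y$ is positive semidefinite and $e^{-c}\sinh c\le c$ for $c\ge0$.

Put $k=k(x)$. The row-sum constraint gives $\|X\|\le2n_k$, so
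$$\sum_{u<v}\pi_{uv}\int\varphi_{uv}\,d\nu_X\le2\mu\,p_{k-1}(2n_k+r^2)\Big\|\sum_u\alpha_u\Big\|\Big\|\sum_v\beta_v\Big\|.\tag{5}$$
Each coordinate of the two sums is bounded by the size of a ball of radius $2r$. By (1) and (F2), the right side has expectation $o(n)$.

Now fix $G$ and $X$, and consider an edge $uv$ counted in $\Gamma_{ij}$. If it is marked, then $\alpha_u\le\alpha$ and $\beta_v\le\beta$ entrywise. Each term of $\langle\alpha,X\beta\rangle$ survives in $\langle\alpha_u,X\beta_v\rangle$ with probability at least $(1-\mu)^{2r}\ge1/2$. Averaging (4) over the marks and using $\sinh c\ge c$ gives
$$\frac\mu2\sum_{uv}\langle\alpha,X\beta\rangle e^{-(\langle\alpha,Y\alpha\rangle+\langle\beta,Y\beta\rangle)/2}\le\mathbb E_{\rm marks}\sum_{uv\text{ marked}}\int\varphi_{uv}\,d\nu_X.$$
By (3) and (5), the sum on the left has expected supremum $O(nr^{-1/2})+o(n)$.

Every term of $\Gamma_{ij}$ is at most one. Replacing $Y$ by $X$ in the exponent therefore adds at most $\sum_{uv}r^2(\|\alpha\|^2+\|\beta\|^2)/2$. By counting paths, its expectation is $O(nr^2\Lambda^{r+L}\lambda^{-2r})$. The lemma follows from (2). ∎

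### Proof of Proposition 4

It suffices to prove the bound $9\eta n$. Take $L$ and $c$ from Lemma 1(a) and (c), and put
$$C_L=1+\frac{(2L+1)\Lambda\lambda^{2L}}{1-\Lambda/\lambda^2},\qquad M=\max\{c^{-2},C_L/\eta\}.$$
Call a quantity *negligible* if its expectation, divided by $n$, tends to zero when $n\to\infty$, $\eta'\to0$, $N\to\infty$ and $r\to\infty$, in this order.

Write $H=K_y$. Call $e\in H$ *clean* if its $2r$-neighborhood in $G$ induces a tree on at most $N$ vertices and contains no endpoint of an edge of $\widehat H\triangle H$. A clean edge is tame, and its spheres of radius at most $2r$ are the same in $\widehat H$ and $H$. By (F2) and (F3), the number of edges of $\widehat H\cup H$ that are not clean is negligible.

**The penalty of $X^*$.** By (F3), the expected number of tame edges whose neighborhood in $\widehat H$ contains an edge outside $H$ is $O_r(\sqrt{\eta'}\,n)$. Each has penalty at most $(4L+2)N^2$, so their contribution is negligible.

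For any other tame edge, $\lambda^{2r}\langle\psi^j_{uv},X^*\psi^j_{uv}\rangle$ counts pairs of paths of length $j$ from $u$ whose endpoints $w,w'$ lie in the same block at scale $x$. Together with $uv$, these paths form a tree in $G_y$. Suppose they share their first $i$ edges.

If the path from $w$ to $w'$ contains a cross edge, its last cross edge enters the block of $w$. Summing over the endpoint of that edge gives a factor of at most $2n_{k(x)}p_{k(x)-1}=o(1)$, while every other edge gives a bounded factor. These configurations therefore have expected number $o(n)$. The remaining configurations have expected number at most $(1+o(1))n\Lambda^{i+1}\lambda^{2(j-i)}$.

Summing over $i$ and $j$ shows that $\mathbb E\sum_eq_e(X^*)\le C_Ln$, up to a negligible term. Every clean edge of $K_x$ that satisfies Lemma 1(c) has $\sigma_e(X^*)=1$. Since $\Phi(\widehat X)\ge\Phi(X^*)-1$, we obtain, up to a negligible term,
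$$\mathbb E\sum_e\sigma_e(\widehat X)\ge\mathbb E|K_x|-2\eta n.\tag{6}$$

**Cross edges.** Since $\Phi(\widehat X)\ge\Phi(0)-1$, we have $\sum_eq_e(\widehat X)\le M(|\widehat H|+1)$.

Let $X'\in\mathcal X_x$ be obtained from $\widehat X$ by setting the rows and columns outside $V(H)$ to zero. Every path of $G_y$ between two vertices of its 2-core lies in that core. At a clean edge, the forms computed from $\widehat X$ and spheres in $\widehat H$ thus equal those computed from $X'$ and spheres in $G_y$.

For a clean cross edge $e=uv$, put
$$b_e=\min\Big\{1,\ M\sum_{|t|\le L}\langle\psi^{r-t}_{uv},\widehat X\psi^{r+t}_{vu}\rangle\Big\}.$$
For any $T>0$, separating the edges with $q_e(\widehat X)>T$ gives
$$\sum_eb_e\le\frac{M(|\widehat H|+1)}T+Me^{T/2}\sum_{|t|\le L}\Gamma_{r-t,r+t}(X').$$
As $T$ is arbitrary, Lemma 3 shows that $\sum_eb_e$ is negligible. Set $b_e=1$ on edges of $H$ that are not clean, and $b_e=0$ on all remaining edges. The sum stays negligible. Note that $\sigma_e(\widehat X)\le b_e$ for cross edges of $H$.

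**Shallow edges.** Let $e=uv\in G_x$ be clean, with $S_L^{G_x}(u\setminus v)$ empty. Take $w\in S_r^H(u\setminus v)$ and $w'\in S_r^H(v\setminus u)$. The path from $u$ to $w$ has a cross edge $u'v'$ in some position $t\le L$, where $u'$ is the end farther from $u$. If that edge is clean, then
$$w\in S^H_{r-t}(u'\setminus v'),\qquad w'\in S^H_{r+t}(v'\setminus u').$$
Since $\widehat X$ has nonnegative entries, $\sigma_e(\widehat X)$ is at most the sum of $b_{e'}$ over edges $e'$ within distance $L$ of $e$. By the weighted form of (F3), with $L$ fixed, the total score of these edges is negligible.

Lemma 1(a) now gives $\mathbb E\sum_{e\notin K_x}\sigma_e(\widehat X)\le\eta n$, up to a negligible term. Together with (6), this gives $\mathbb E\sum_{e\in K_x}(1-\sigma_e(\widehat X))\le3\eta n$, up to another. Finally,
$$|\widehat K\triangle K_x|\le2\sum_{e\notin K_x}\sigma_e(\widehat X)+2\sum_{e\in K_x}(1-\sigma_e(\widehat X)).$$
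Choose $r$, then $N$, then $\eta'$, so that the negligible terms contribute at most $\eta n$. ∎

### Proof of Lemma 9

Put $k=k(x)$, $k'=k(x')$ and $\lambda=D(x)$. For $A\subseteq V$, let $\Delta(A)$ be $1/n_{k'}$ times the number of ordered pairs of vertices of $K_x$ that share a block at depth $k'$ and are separated by $A$. Always $\Delta(A)\le2n$. We first show that for every $\xi>0$ there is $\delta_1>0$ with
$$\mathbb E\max\{\Delta(A):A\text{ cuts at most }\delta_1n\text{ edges of }K_x\}\le21\xi n.\tag{7}$$
By changing $A$ outside $V(K_x)$, we may assume that it cuts no other edge of $G_x$.

Take $c$ from Lemma 1(c), with error $\xi$. Mark each edge of $G_x$ independently with probability $\mu=\xi/r$, and let $F$ be the unmarked graph. Let $U$ be the union of the components of $F$ with at least $N=c\lambda^r/2$ vertices.

In expectation, all but $2\xi n$ core vertices are joined to at least $c\lambda^r$ vertices by paths of length $r$. Each path contains a mark with probability at most $\xi$. By Markov's inequality, at least half of the paths survive with probability at least $1-2\xi$. Hence $\mathbb E|V(K_x)\setminus U|\le4\xi n$.

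Condition on $F$, which a.a.s. has at most $dn$ edges. The set $A\cap U$ is determined by the edges of $F$ that it cuts and by one bit for each component in $U$. There are thus at most $2^{n/N}e^{\epsilon(\delta_1)n}$ possibilities, where $\epsilon(\delta_1)\to0$ as $\delta_1\to0$.

Fix one of them. For a block $B$, put $m_B=\min\{|B\cap U\cap A|,|(B\cap U)\setminus A|\}$. Suppose that $\sum_Bm_B\ge\xi n$ at depth $k'$. The same inequality then holds at every depth $j\le k'$, and Cauchy–Schwarz gives $\sum_Bm_B^2/n_j\ge\xi^2n$ at that depth.

Given $F$, the pairs outside $F$ that lie within blocks at scale $x$ are marked edges independently, each with probability at least $\mu p_{u\wedge v}$. The number of marked edges between $U\cap A$ and $U\setminus A$ therefore has mean at least
$$\mu\xi^2n\sum_{k\le j<k'}d_j-o(n)\ge\mu\xi'n,\qquad\xi'=\xi^2\,\frac{D(x)-D(x')}2.$$
It falls below $\mu\xi'n/2$ with probability at most $e^{-\mu\xi'n/8}$.

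Since $N$ grows exponentially in $r$ while $\mu=\xi/r$, we can choose $r$, and then $\delta_1<\mu\xi'/2$, so that a union bound applies. Thus a.a.s. every admissible $A$ has $\sum_Bm_B<\xi n$ at depth $k'$. Then $\Delta(A)\le4\xi n+4|V(K_x)\setminus U|$, which proves (7).

Now let $A$ be the set of positive coordinates of a centered Gaussian vector with covariance $X$. It separates $u$ and $v$ with probability $\arccos(X_{uv})/\pi$. This is at most $\sqrt{1-X_{uv}}$, and is at least $1/3$ when $X_{uv}<1/2$. By Cauchy–Schwarz, $A$ cuts at most $\sqrt{d\delta}\,n$ edges of $K_x$ in expectation. For small $\delta$, Markov's inequality and (7) give $\mathbb E\Delta(A)\le22\xi n$.

Let $t_B$ be the minimum in the statement of the lemma. The block $B$ contains at least $t_B^2$ ordered pairs of core vertices with $X_{uv}<1/2$. Hence $\mathbb E\sum_Bt_B^2\le66\xi nn_{k'}$. There are $n/n_{k'}$ blocks, so $\mathbb E\sum_Bt_B\le\sqrt{66\xi}\,n$. ∎

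### Proof of Proposition 11

Put $j=k(y)$ and $s=n^{1-x}$. Then $|A_z|=O(s)$, and both $s$ and $n_h$ are at least $n^{40\varepsilon}$. By (F1), each $F_z$ has $\tilde O(s)$ vertices, and each edge lies on $\tilde O(1)$ paths of length at most $\ell$.

We use the disjointness bound of Erdős and Tetali [19]. In a graph with independent edges, suppose the expected number of present members of a family of edge sets is at most $\mu$. Then the probability that $t$ pairwise disjoint members are present is at most $\mu^t/t!$. This is at most $e^{-t}$ when $t\ge e^2\mu$.

**Purity of the pieces.** Call an edge *far* if it joins different blocks at depth $j$. We claim that a.a.s.
$$\text{every }F_z\text{ has }\tilde O(sn^{-10\varepsilon})\text{ far edges.}\tag{8}$$
The function $g(v)=\sum_{u\in A_z}p_{u\wedge v}$ is constant on leaves and has sum $O(s)$. Hence $W_z=\{v:g(v)\ge n^{-10\varepsilon}\}$ is a union of leaves with $O(sn^{10\varepsilon})$ vertices.

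First fix any union $W$ of leaves of this size. Consider the paths of length at most $\ell$ that have both ends in $W$ and contain a far edge. Their expected number is
$$O(|W|^2p_{j-1})=O(sn^{-10\varepsilon}).$$
There are $\exp(O(sn^{-30\varepsilon}\log n))$ choices of $W$. By the disjointness bound, a.a.s. every such $W$ has only $O(sn^{-10\varepsilon})$ edge-disjoint paths of this kind. Every path of this kind shares an edge with a maximal disjoint family, so there are $\tilde O(sn^{-10\varepsilon})$ in all. In particular, this holds for each $W_z$.

Next condition on $G^{(1)}$, and consider paths with an end outside $W_z$. If both ends lie in $Q_z$, this is witnessed by a $G^{(2)}$-edge from each end into $A_z$. The expected number of paths with a witness consisting of two distinct edges, counted with multiplicity, is at most
$$\tilde O(1)\,n^{-10\varepsilon}\sum_vg(v)=\tilde O(sn^{-10\varepsilon}).$$
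Witnesses consisting of a single edge joining the two ends contribute $\tilde O(sp_h)$, which is smaller. Apply the disjointness bound in $G^{(2)}$, and take a union bound over $z$. By (F1), each edge belongs to $\tilde O(1)$ present witnesses. This proves (8).

By Lemma 2, every piece has all but $\tilde O(sn^{-8\varepsilon})$ of its vertices in one block at depth $j$. Every landmark therefore has a home and $\tilde O(sn^{-8\varepsilon})=\tilde O(mn^{-5\varepsilon})$ strays.

**Purity of the groups.** We have $m^2p_j\asymp sn^{-36\varepsilon}/\log n$, so Lemma 10 applies to all pairs of landmarks. Landmarks with the same home are linked. A link between different homes can be charged to a landmark whose strays supply $\Omega(m^2p_j)$ of its edges. The landmarks are disjoint, so by (F1) each is charged
$$\tilde O\big(sn^{-8\varepsilon}/(m^2p_j)\big)=\tilde O(n^{28\varepsilon})$$
times. Thus any $t$ landmarks span $\tilde O(n^{28\varepsilon}t)$ false links. By Lemma 2 with $\gamma=n^{31\varepsilon}$, all but an $\tilde O(n^{-3\varepsilon})$ fraction of the landmarks in each piece share a home. This proves (i).

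**Most landmarks lie in groups.** Let $T=n^{-\varepsilon}n_j/m\asymp n^{32\varepsilon}$. Homes with fewer than $2T$ landmarks account for at most $2n^{1-\varepsilon}$ landmark vertices. Any other landmark that lies in no group has lost at least $T$ links in the splitting. Only $\tilde O(n^{31\varepsilon}n/m)$ links were cut, so these landmarks contain $\tilde O(n^{1-\varepsilon})$ vertices.

**Most core vertices lie in landmarks.** Put $K=K^{(1)}_{x+\varepsilon}$ and fix a small $\xi>0$. Comparison with $X^*$ shows that the matrix of Step 1 satisfies
$$\sum_{uv\in K_x^{(1)}}(1-X_{uv})\le|\widehat K\triangle K_x^{(1)}|+1.$$
Apply Lemma 9 to $G^{(1)}$ at scales $x$ and $x+\varepsilon$. If $\widehat K$ is sufficiently accurate, we can choose a vertex $z(B)$ for each block $B$ at scale $x+\varepsilon$ so that
$$U=\bigcup_B\big(B\cap V(K)\cap A_{z(B)}\big)$$
satisfies $\mathbb E|V(K)\setminus U|\le\xi n$. This choice depends only on $\tau$ and $G^{(1)}$.

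Write $B_i(v)$ for the block of $v$ at depth $i$. For $v\in U\cap B$,
$$\sum_{u\in A_{z(B)}}p_{u\wedge v}\ \ge\ g_0(v):=\sum_{i\ge k(x+\varepsilon)}d_i\,\frac{|U\cap B_i(v)|}{n_i}.$$
Let $Z=\{v\in U:g_0(v)<\xi\}$. The weights $d_i$ in this sum total more than one, so Cauchy–Schwarz gives
$$\xi|Z|\ge\sum_{v\in Z}g_0(v)\ge|Z|^2/n.$$
Hence $|Z|\le\xi n$. Call the vertices of $U\setminus Z$ *good*. By (F3), the other vertices of $K$ have expected total degree $O(\sqrt\xi\,n)$.

From each directed edge of $K$, run a non-backtracking random walk in $K$ through $\ell'$ vertices, beginning with the head of that edge. The uniform measure on directed edges is stationary for this walk. By Markov's inequality and (F2), all but $O(\sqrt\xi\,n)$ edges, in expectation, have the following property: their two walks form a path, and at least half of the vertices of each walk are good. The implied constant does not depend on $\ell'$.

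Such a walk stays in one block $B$. It misses $Q_{z(B)}$ with probability at most $e^{-\theta\xi\ell'/4}+o(1)$, where we allow for each potential $G^{(2)}$-edge being counted twice. Choose $\ell'$ so that this is at most $\xi$, and set $\ell=2\ell'$. In expectation, all but $O(\sqrt\xi\,n)$ edges of $K$ then lie in the graph $F_{z(B)}$ of their block.

Partition each block $B$ according to the pieces of $F_{z(B)}$, making the remaining vertices singletons. Over these graphs, the splitting in Step 2 cuts $\tilde O(n^{x+\varepsilon}sn^{-2\varepsilon})=o(n)$ edges. Our partition therefore cuts $O(\sqrt\xi\,n)$ edges of $K$ in expectation.

Apply Lemma 9 to this partition, at scales $x+\varepsilon$ and $x+2\varepsilon$. For small $\xi$, we can select one part for each block at scale $x+2\varepsilon$ so that the selected parts cover all but $\eta n/2$ vertices of $K$ in expectation. By Step 3, each selected part has at most $m$ vertices outside landmarks. This loses at most $mn^{x+2\varepsilon}=O(n^{1-\varepsilon})$ further vertices. Since only $o(n)$ landmark vertices lie outside groups, (ii) follows. ∎

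### Proof of Theorem 7

By conditioning on its internal randomness, we may take the estimator to be deterministic. Put $k=k(x)$, fix $\xi>0$, and let $v$ be a uniformly random vertex.

By Lemma 1(b), there is $L$ such that the following holds except with probability $\xi$. If $v\notin V(K_x)$, then $v$ belongs to a set $T$ of at most $L$ vertices that is connected in $G_x$ and is left by at most one edge of $G_x$. In the limiting tree, $T$ is the root together with its finite branches. When $D(x)\le1$, we may require that $T$ exists and that no edge of $G_x$ leaves it.

Given $\tau$, the edges of $G_y\setminus G_x$ are independent of $G_x$. We can thus choose $y<x$ so close to $x$ that, except with probability $\xi$, none of them touches the $L$-ball of $v$ in $G_x$. Finally, choose $L'$ so that, except with probability $\xi$, $\tau$ is typical and the $L$-ball of $v$ in $G$ has at most $L'$ vertices.

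Let $\mathcal E$ be the event that a set $T$ as above exists and these further conditions hold. Given $G$ and $v$, at most $2^{L'}$ sets $T$ can witness $\mathcal E$.

**Translating $T$.** Identify $[R]$ with $\mathbb Z_R$. Fix $G$, $v$ and $T$. Consider the orbit of $\tau$ under adding a common vector to all addresses in $T$, where the vector vanishes in its first $k(y)$ coordinates. Suppose that $T$ witnesses $\mathcal E$ for some member of the orbit.

The prior is constant on the orbit. So are the probabilities of pairs inside $T$, of pairs outside $T$, and of edges from $T$ that leave its block at scale $y$. The non-edges between $T$ and its complement contribute $e^{-d|T|+o(1)}$ to the likelihood, uniformly over the orbit. This leaves two cases.

If no edge of $G_x$ leaves $T$, the posterior on the orbit is uniform up to a factor $1+o(1)$. The block of $v$ at depth $k$ is then almost uniform over $R^{k-k(y)}\to\infty$ possibilities.

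If one edge $uu'$ leaves $T$, the posterior is proportional to $(1+o(1))p_{u\wedge u'}$. The probability that $T$ lies in a different block at depth $k$ from $u'$ then tends to $1-D(x)/D(y)>0$.

In both cases, the assignments that move $T$ to a different block at depth $k$ carry at least a fixed fraction $c>0$ of the posterior mass of the orbit.

**Proof of (i).** If $|\hat\tau(v)|\ge k$, let $C(v)$ be the set of vertices whose estimated words begin with the same $k$ letters as $\hat\tau(v)$. Call such a vertex *supported* if $|C(v)|\ge10L$ and at least two thirds of $C(v)$ lies in the block of $v$ at depth $k$. Otherwise call it *unsupported*. There are at most $4\operatorname{err}(\hat\tau)+10LR^k$ unsupported vertices, which is $o(n)$ in expectation.

Moving $T$ to a different block turns a supported $v$ into an unsupported one, because the new block contains at most $|C(v)|/3+L$ vertices of $C(v)$. Summing over orbits and over $T$ gives
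$$\mathbb P(\mathcal E,\ v\text{ supported})\le2^{L'}c^{-1}\,\mathbb P(v\text{ unsupported})=o(1).$$
Hence $\mathbb P(v\notin V(K_x),\ |\hat\tau(v)|\ge k)\le3\xi+o(1)$. Since $\xi$ is arbitrary, the first assertion follows. Applying it on a finite grid of scales with mesh $\eta/2$ gives the second.

**Proof of (ii).** Call $v$ a *hit* if its estimated class has at most $n_k/\xi$ vertices, of which at least $\xi n_k$ lie in the block of $v$. Under any permutation of the labels, at most $3\xi n$ correctly labeled vertices are not hits. Indeed, there are at most $\xi n/n_k$ larger classes, each with at most $2n_k$ correct vertices, and the smaller intersections total at most $\xi n$.

Along an orbit, the estimated class and the addresses outside $T$ are fixed. So $v$ can be a hit for at most $2/\xi^2$ choices of its block. The first case above gives
$$\mathbb P(\mathcal E,\ v\text{ is a hit})\le2^{L'}\cdot3\xi^{-2}R^{k(y)-k}=o(1).$$
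The expected fraction of correctly labeled vertices is therefore at most $6\xi+o(1)$. Letting $\xi\to0$ completes the proof. ∎
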